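# A short proof of the equilibration theorem for two identical Bayesian agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A friend who hesitates tells us something, and our own hesitation tells them something in return. What should two rational observers conclude from watching each other wait? Karamched, Stolarczyk, Kilpatrick, and Josić answered this question for two identical Bayesian agents who choose irreversibly between two hypotheses, using conditionally independent, identically distributed observations from a finite set. Until the first decision, each belief is the sum of private evidence and a deterministic social term common to both agents, and the exchange that follows each observation is finite. Here we replace their double induction by one identity, a symmetric form of the rectangle property of communication protocols. Pair each agent with an imaginary twin who receives the same observations. The first decision in the real pair then occurs at the earlier of the two twin decision times. The whole theorem follows by Bayes' rule and counting.

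**Key words.** decision-making, social learning, Bayesian inference, first passage times

## 1. Introduction

People and animals often commit to a choice only after enough evidence has built up. For a lone observer facing two alternatives, the standard model is a log likelihood ratio that moves with each observation until it reaches a threshold [2, 12]. Members of a group can also see who has committed and who has not. Since waiting reveals that the evidence has stayed between the thresholds, even indecision can be informative.

When two agents watch each other, the inference appears circular. To interpret its neighbor's indecision, an agent must work out what the neighbor concluded from its own. Karamched, Stolarczyk, Kilpatrick, and Josić [9, Theorem 5.1] showed that the outcome is nevertheless orderly for identical agents with conditionally independent, identically distributed observations from a finite set. Until someone decides, beliefs split into a private part and a shared, deterministic social part. Moreover, the exchange of social information after each observation, which they call *equilibration*, ends in finitely many steps.

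Their proof follows the reasoning of the agents. It first analyzes the exchange after the initial observation, and then runs one induction over observations and another over exchanges. At each stage the current beliefs determine a constraint on the neighbor's evidence, and this constraint determines the next beliefs.

Here we prove the full theorem without following these updates. We compare the actual process with two copies in which both agents receive the same observations. This expresses the first decision time as the minimum of two conditionally independent copies of one random variable, $\tau$. Their independence makes beliefs additive, their common law makes the social terms equal, and counting the values of $\tau$ shows that the exchange ends. We then bound the length of the exchange, and extend the theorem to cliques of identical agents, again up to the first decision.

The principle behind the comparison is the rectangle property from communication complexity [13, 10]: the inputs that produce a given transcript form a product set. Factorizations of this kind appear in social learning in the work of Harel, Mossel, Strack, and Tamuz [5] and of Rospuskova [11]. The use of finiteness to end a dialogue goes back to Geanakoplos and Polemarchakis [4]. Our contribution is the formulation in terms of twins, which yields all parts of the theorem together. The proof uses no result from these papers or from [9].

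## 2. Definitions and setup

We use the model of [9, Sections 2, 3, and 5].

**Private evidence.** The state is $H^+$ or $H^-$, each with prior probability $1/2$. Agent $i\in\{1,2\}$ receives a sequence $\xi^{(i)}=(\xi^{(i)}_1,\xi^{(i)}_2,\dots)$ of observations from a finite set $\Xi$. Given $H^\pm$, all observations are independent, with mass function $f_\pm$. Both states can produce every observation, so $f_\pm>0$ on $\Xi$. We write

$$
\mathrm{LLR}(\cdot)=\log\frac{P(\cdot\mid H^+)}{P(\cdot\mid H^-)},
\qquad
\mathrm{Priv}^{(i)}_{1:t}=\sum_{s=1}^{t}\mathrm{LLR}(\xi^{(i)}_s).
$$

The agents share thresholds $\theta_-<0<\theta_+$, and we set $\Theta=(\theta_-,\theta_+)$. No symmetry between $f_+$ and $f_-$, or between $\theta_+$ and $\theta_-$, is assumed.

**Beliefs and decisions.** Steps are labeled $(t,l)$, starting at $(1,0)$, and are ordered lexicographically. Here $t$ counts private observations, and $l$ counts exchanges since the latest one. At step $(t,l)$ the information $I^{(i)}_{t,l}$ of agent $i$ consists of $\xi^{(i)}_{1:t}$ and the decision states displayed at all earlier steps. The agent computes its *belief*

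$$
y^{(i)}_{t,l}=\log\frac{P(H^+\mid I^{(i)}_{t,l})}{P(H^-\mid I^{(i)}_{t,l})}.
$$

It displays the *decision state* $+1$ if $y^{(i)}_{t,l}\ge\theta_+$, the state $-1$ if $y^{(i)}_{t,l}\le\theta_-$, and $0$ otherwise. A nonzero state is an irreversible decision. We follow the process up to and including the first decision.

**Order of the steps.** The agents keep exchanging states as long as there is something to learn. Suppose that both display $0$ at $(t,l)$. If, given the earlier states, a decision at this step had positive probability, then the zeros are news and the next step is $(t,l+1)$. Otherwise the exchange ends, we set $N_t=l$, and the next step is $(t+1,0)$. We will see that an agent who applied this test to its neighbor, using its private observations as well, would reach the same verdict.

Each pair of observation sequences $(x,x')$ thus determines a *run* of the process. The rules do not depend on the labels of the agents, so interchanging $x$ and $x'$ interchanges their roles.

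## 3. Two-agent recurrent network

**Twins.** We call the agents in a run $(x,x)$ *twins*. By symmetry they always display the same state. Let

$$
\tau(x)=\text{the step at which the twins in the run }(x,x)\text{ decide},
$$

with $\tau(x)=\infty$ if they never do. Agents do not see future observations, so whether $\tau(x)=(t,l)$, and whether $\tau(x)\ge(t,l)$, depend only on $x_{1:t}$. Given the state, the variables $\tau_i=\tau(\xi^{(i)})$, $i=1,2$, are independent and have the same law. Inside probabilities we write $\tau$ for either one.

**Theorem 3.1** ([9, Theorem 5.1]). *In the model of Section 2, suppose that a run reaches step $(t,l)$ with no earlier decision. Then*

$$
y^{(i)}_{t,l}=\mathrm{Priv}^{(i)}_{1:t}+\mathrm{Soc}_{t,l}\quad(i=1,2),
\qquad\text{where}\quad
\mathrm{Soc}_{t,l}=\mathrm{LLR}\big(\tau\ge(t,l)\big).
\tag{3.1}
$$

*The private term depends on the realization, whereas the social term is deterministic and the same for both agents. After each private observation the exchange ends in finitely many steps, either with a decision or at a deterministic step $l=N_t$ at which no further social information is available.*

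*Proof.* Follow the three runs $(x,x')$, $(x,x)$, and $(x',x')$ side by side, up to and including the first step at which any of them has a decision (forever, if there is none). Every agent has seen only its own observations and zeros. The runs therefore pass through the same steps, and each agent in $(x,x')$ displays the same states as the twins who share its observations. Hence the step $T$ of the first decision in the actual run is

$$
T=\min\{\tau_1,\tau_2\},
\tag{3.2}
$$

and agent $j$ decides at that step exactly when $\tau_j=T$.

An agent $i$ who reaches $(t,l)$ with no earlier decision knows precisely its observations, say $\xi^{(i)}_{1:t}=x_{1:t}$, and that $T\ge(t,l)$. The observations already imply $\tau_i\ge(t,l)$. By (3.2), all it knows in addition is that $\tau_j\ge(t,l)$, where $j\ne i$. Conditional independence gives

$$
P\big(I^{(i)}_{t,l}\mid H^\pm\big)
=P\big(\tau\ge(t,l)\mid H^\pm\big)\prod_{s=1}^{t}f_\pm(x_s),
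$$

and Bayes' rule gives (3.1). The social term involves only the conditional laws of $\tau$, so it depends on neither the realization nor the agent.

It also follows that a decision at $(t,l)$ is possible exactly when $(t,l)$ is a value of $\tau$. This holds whether possibility is judged from the displayed states or by an undecided agent watching its neighbor. Each of the $|\Xi|^t$ strings $x_{1:t}$ accounts for at most one value of $\tau$ with first coordinate $t$. Unless a decision intervenes, the exchange therefore ends at the least $l$ for which $(t,l)$ is not a value of $\tau$, and this $l=N_t$ is at most $|\Xi|^t$. The zeros displayed there leave the agents' information unchanged, so further exchanges would only repeat them. $\square$

**Computing the social evidence.** In [9] the social term is specified by a recursion, which we can now read off. Applied to twins, (3.1) says that $\tau_j$ is the first step $(s,n)$ at which $\mathrm{Priv}^{(j)}_{1:s}+\mathrm{Soc}_{s,n}$ lies outside $\Theta$. Therefore

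$$
\mathrm{Soc}_{t,l}
=\mathrm{LLR}\Big(\mathrm{Priv}^{(j)}_{1:s}\in\Theta-\mathrm{Soc}_{s,n}
\ \text{ at every step }(s,n)<(t,l)\Big).
\tag{3.3}
$$

Grouping the conditions with the same $s$ gives the intervals $\Theta_{s,m}=\bigcap_{n=0}^{m}(\Theta-\mathrm{Soc}_{s,n})$ and the definition in [9, Eq. (5.5)]. The initial values agree as well: $\mathrm{Soc}_{1,0}=0$, and $\mathrm{Soc}_{t+1,0}=\mathrm{Soc}_{t,N_t}$ because $\tau$ never equals $(t,N_t)$.

This completes the proof of the result of [9]. The remaining statements are additions to it.

**Length of the exchange.** Counting values of the private evidence, instead of strings, gives a bound that is polynomial in $t$ for fixed $\Xi$.

**Proposition 3.2.** *In the model of Section 2, let $K_t$ be the number of possible values of $\mathrm{Priv}^{(1)}_{1:t}$. If some run reaches $(t,l)$ with no earlier decision, then*

$$
l+1\le K_t\le\binom{t+|\Xi|-1}{t}.
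$$

*If every increment $\mathrm{LLR}(\xi)$ is an integer, then also $l\le\lceil\theta_+-\theta_-\rceil$.*

*Proof.* There are $l$ sequences on which $\tau$ equals $(t,0),\dots,(t,l-1)$, respectively, and one more on which $\tau\ge(t,l)$. Among sequences with $\tau\ge(t,0)$, the private evidence at time $t$ determines whether $\tau=(t,n)$, by (3.1). Our $l+1$ sequences therefore have distinct private evidence at time $t$. This evidence depends only on how often each element of $\Xi$ has occurred, which gives the binomial bound.

The last $l$ of these sequences have $\tau>(t,0)$, so their private evidence lies in $\Theta-\mathrm{Soc}_{t,0}$. This open interval contains at most $\lceil\theta_+-\theta_-\rceil$ integers. $\square$

### Example: An exchange of maximal length

Let $\Xi=\{-1,+1\}$ and $f_+(+1)=f_-(-1)=2/3$, and take $\theta_-=-\log4$ and $\theta_+=\log5$. The increments are $\pm\log2$, so no decision is possible after one observation, and $N_1=0$.

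After two observations the private evidence is $-\log4$, $0$, or $\log4$. These values have probabilities $\frac19,\frac49,\frac49$ under $H^+$, and $\frac49,\frac49,\frac19$ under $H^-$. The exchange proceeds as follows.

| Step | Private evidence of the twins still undecided | Social term | Twins who now decide |
|---|---|---|---|
| $(2,0)$ | $-\log4,\ 0,\ \log4$ | $0$ | those at $-\log4$ |
| $(2,1)$ | $0,\ \log4$ | $\log(8/5)$ | those at $\log4$ |
| $(2,2)$ | $0$ | $0$ | none |

Thus $N_2=2=K_2-1$, and the first bound in Proposition 3.2 is attained.

**Remark:** The proof in [9] detects the end of an exchange by intersecting successive intervals $\Theta_{t,l}$ with the set $\Pi$ of single increments. For $t>1$ one must use the still possible values of the accumulated evidence instead. In the example, $\Theta_{2,0}=(-\log4,\log5)$ and $\Theta_{2,1}=(-\log4,\log\frac{25}{8})$ both contain $\Pi$, although step $(2,1)$ is informative. The statement of the theorem is unaffected.

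**Remark:** Positivity of $f_\pm$ is only a convenience in Theorem 3.1. Without it, restrict attention to runs whose initial segments have positive probability, and allow infinite LLRs. Both twin runs are possible whenever the actual run is, and an undecided agent still gives positive weight to both states, so the proof is unchanged.

## 4. Larger cliques

Suppose now that $N\ge2$ identical agents all observe one another, with the rules of Section 2 otherwise unchanged. Let $\tau^N(x)$ be the step at which they decide when all of them receive the sequence $x$.

**Proposition 4.1.** *If this clique reaches $(t,l)$ with no earlier decision, then for every agent $i$,*

$$
y^{(i)}_{t,l}=\mathrm{Priv}^{(i)}_{1:t}+(N-1)\,\mathrm{LLR}\big(\tau^N\ge(t,l)\big).
$$

*The exchange after observation $t$ produces a first decision, or runs out of social information, at a step with $l\le|\Xi|^t$.*

*Proof.* For each $j$, consider the run in which everyone receives $\xi^{(j)}$. Comparing these $N$ runs with the actual one, as in the proof of (3.2), shows that the first decision occurs at $\min_j\tau^N(\xi^{(j)})$. Besides its own observations, agent $i$ therefore knows only the $N-1$ events $\tau^N(\xi^{(j)})\ge(t,l)$, $j\ne i$. Given the state, these events are equally likely, and independent of each other and of $\xi^{(i)}$. Bayes' rule gives the formula. The exchange continues only past values of $\tau^N$, and at most $|\Xi|^t$ of these have first coordinate $t$. $\square$

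## 5. Discussion

Mutual observation seems to force us to track what each agent believes about the other. Before the first decision, however, each agent receives the same message in every realization. Its neighbor can thus be replaced by a twin without changing its behavior. The resulting identity (3.2) uses neither a formula for the beliefs nor the form of the threshold rule. This is why Bayes' rule is needed only once, and why the separate base case, the two inductions, and the nested intervals of [9] drop out of the proof.

The proof in [9] is the only earlier proof of the complete theorem that we know. The closest short argument is that of Rospuskova [11, Section 2], for agents who take one revisable action per private signal. She writes the signal histories consistent with an action history as a product of one set per agent, and obtains an additive formula for beliefs. Our use of Bayes' rule is the same as hers. To reach Theorem 3.1 along that route, one must still allow exchanges of unspecified length, identify the two agents' sets, and prove termination. With twins, the single function $\tau$ takes the place of all these sets. The social terms are then equal by construction, and termination is a count of the values of $\tau$.

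Harel et al. [5] describe long runs of unanimous actions through deterministic thresholds on each agent's private evidence, in close analogy with (3.3). Huang, Strack, and Tamuz [7] use a different decomposition on general networks. Their social term is the belief of an outside observer, which in our setting equals $2\,\mathrm{Soc}_{t,l}$ by (3.2).

Our results stop at the first decision. The waves of choices that can follow it are studied in [9, 8, 1], and a model with prescribed jumps in belief is analyzed in [3]. We also rely on identical agents who all see one another, on conditional independence, and, for termination, on the finiteness of $\Xi$. In incomplete networks an agent must allow for decisions that it cannot see, and Bayesian inference in related network models is computationally hard [6].
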